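# A Universal Modulus for Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection reduces an integer programme in $n$ variables to scenarios defined by congruences. The moduli grow with the coefficients, and the roundings are nested to depth $n$. We ask whether one modulus, chosen before the data are seen, can do the work with no nesting. For proofs of infeasibility it can. There is an $M=O(n\log^2 n)$ such that, whenever $Ax\ge b$ has no integer solution, one round of Chvátal-Gomory cuts relative to any residue class modulo $M$ leaves the empty set. Equivalently, a rational polyhedron with nonempty Chvátal closure contains a point with denominator $M$. The bound uses the recent subspace flatness theorem. It is optimal up to the logarithmic factor, because no modulus below $(n+1)/4$ has this property. It follows that the feasible right-hand sides form a union of $M^n$ translates of one set described by unnested Chvátal inequalities. We also show that if the scenarios are the cosets of a single sublattice, one round requires $n^{\Omega(n)}$ of them in the worst case, even when the sublattice is chosen to suit the instance.

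*Keywords:* integer programming, projection, congruence, Chvátal closure, flatness

## 1. Introduction

We study how much congruence information is needed to make an integer programme (IP) yield to one round of cutting planes. The question arises from the work of Williams and Hooker [20], who eliminate integer variables by introducing congruences. Each solution of the congruences is a *scenario*, in which the variables range over a coset of a sublattice. Within a scenario an inequality can be strengthened by rounding to a multiple of a modulus, and $n$ nested strengthenings solve a problem in $n$ variables.

The moduli in this method are built from the coefficients, so that the number of scenarios has no bound in terms of $n$. It is natural to ask whether they must depend on the coefficients at all, and whether the nesting is necessary. We fix a modulus $M$ in advance and take the scenarios to be the classes $x\equiv r \pmod M$. We allow any nonnegative combination of the constraints with an integral left-hand side to be strengthened once. We call $M$ *universal* if this refutes every scenario of every infeasible IP in $n$ variables.

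Our main result is that every integer $M\ge n(n+1)$ is universal, and so is every integer above a threshold of order $n\log^2 n$. An explicit parallelepiped shows that a universal modulus is at least $(n+1)/4$. The least universal modulus is therefore $n^{1+o(1)}$. The result can also be stated without congruences: if a polyhedron survives one round of ordinary Chvátal-Gomory cuts, it contains a point of $\frac1M\mathbb Z^n$.

This gives a description of integer projection in which the scenarios do not depend on the data and no rounding occurs inside another. It also gives a proof of optimality with at most $n+1$ cuts per scenario, provided the bound on the objective is included among the constraints. We show that this proviso cannot be dropped. Finally, the number $M^n$ of scenarios has the right form, since $n^{\Omega(n)}$ cosets may be needed whatever single sublattice is used.

After a survey of related work, we define the cuts and illustrate the argument in two variables. We then show how to eliminate a block of variables, prove the main theorem, and turn to projection and lower bounds.

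## 2. Previous Work

Congruence cuts and scenarios are due to Williams and Hooker [20]. Their rank 1 cuts strengthen a given constraint and then combine it with another. We allow the combination to precede the strengthening, as Chvátal does [6], and we count only the nesting of strengthenings. Our cuts are thus the Chvátal-Gomory cuts of a scenario.

Without congruences, a polytope with no integer point may need $n$ rounds of cuts [7]. Cook, Coullard and Turán [8] bounded the number of rounds by a function of $n$. They combined the flatness theorem with the lifting of cuts from a face, which goes back to Schrijver [18]; see also [9]. We borrow both ideas. The difference is that we lift from a slice that need not be a face. This weakens the cut, and the modulus pays for the accumulated loss.

Blair and Jeroslow [5] described the feasible right-hand sides of an IP by nested roundings, and Basu et al. [4] related such descriptions to the elimination method of [20]. Eisenbrand and Shmonin [12] used flatness to partition the right-hand sides, in fixed dimension, into regions on which a few rounded candidates decide feasibility. Eisenbrand and Rothvoss [11] showed that the integer hull depends affinely on the right-hand side within each residue class of a suitable modulus. Their conclusion concerns the whole integer hull, but their modulus depends on the size of the coefficients.

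We rely on the subspace flatness theorem, proposed by Kannan and Lovász [13], proved with a polylogarithmic factor by Reis and Rothvoss [16], and sharpened by Wang and Xue [19]. Our choice of a densest subspace in Lemma 3 is a standard device in that literature. The use of a dual lattice vector to certify that a ball is far from a lattice is familiar from transference theorems [3], and Del Pia [10] has recently connected Chvátal rank one with lattice problems.

There is also a close relative in toric geometry. A point in the Chvátal closure of a polytope gives a linear form that is at least 1 on the interior lattice points of an associated cone. This amounts to a lower bound on a minimal log discrepancy. From such bounds Ambro [1, 2] obtains invariant hyperplane sections with controlled log canonical threshold, and these correspond to rational points of the polytope. The bare existence of a bound on denominators in Corollary 1 may well follow from his work, which we do not use. Our concern is with the order of the bound and its meaning for IP.

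## 3. Cuts within a Scenario

Throughout, a polyhedron is a set $P=\{x\in\mathbb R^n \mid Ax\ge b\}$ with $A$ rational and $b$ real. For a nonempty closed convex set $K$ and a row vector $d$, let
$$\ell_K(d)=\inf\{dx\mid x\in K\}.$$
As in [20], we write $\lceil a\rceil_M=M\lceil a/M\rceil$.

Suppose that $d$ is integral and $dx\ge\delta$ is valid for $K$. Then every integer point of $K$ with $x\equiv r\pmod M$ satisfies
$$dx\ \ge\ dr+\lceil \delta-dr\rceil_M. \tag{1}$$
We call (1) a *cut for scenario $r$*. Let $K(M,r)$ be the set of points of $K$ that satisfy all these cuts. Thus $K(1,0)$ is the Chvátal closure of $K$. Under the substitution $x=r+My$, the set $K(M,r)$ becomes the Chvátal closure of $(K-r)/M$.

A positive integer $M$ is *universal in dimension $n$* if $P(M,r)=\emptyset$ for every $r\in\mathbb Z^n$ and every polyhedron $P\subseteq\mathbb R^n$ with no integer point.

The following system, in which $\alpha$ is any rational number, illustrates the idea.
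$$\begin{array}{rl}
x_1\ge -\tfrac34 & \quad\text{C1}\\
-x_1\ge -\tfrac34 & \quad\text{C2}\\
-\alpha x_1+x_2\ge \tfrac14 & \quad\text{C3}\\
\alpha x_1-x_2\ge -\tfrac34 & \quad\text{C4}
\end{array}$$
It has no integer solution. When $\alpha=\frac12$, one round of ordinary cuts fails to remove the point $(0,\frac12)$. We show that $M=2$ suffices for every $\alpha$.

*Step 1.* If $r_1=1$, then C1 and C2 are strengthened to $x_1\ge1$ and $-x_1\ge1$, and the scenario is refuted. If $r_1=0$, they are strengthened to $x_1\ge0$ and $-x_1\ge0$, which fix $x_1=0$.

*Step 2.* Substituting $x_1=0$ into C3 and C4 gives $\frac14\le x_2\le\frac34$, but to round these bounds would take a second round. Instead, let $g$ be an integer nearest to $\alpha$. Adding $|\alpha-g|\le\frac12$ times C1 or C2 to each of C3 and C4, we obtain
$$-gx_1+x_2\ge-\tfrac18,\qquad gx_1-x_2\ge-\tfrac98 .$$
These have integral left-hand sides and are valid for the original system. In scenario $(0,0)$ the second becomes $gx_1-x_2\ge0$, which contradicts C3 when $x_1=0$. In scenario $(0,1)$ the first becomes $-gx_1+x_2\ge1$, which contradicts C4 when $x_1=0$.

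The passage from the slice $x_1=0$ back to the original system cost $\frac38$ on each right-hand side, and the modulus was large enough to absorb this. In general we must keep account of such losses over a sequence of slices.

## 4. Eliminating a Block of Variables

In this section $K\subseteq\mathbb R^n$ is nonempty, compact and convex. By translating $K$, we may confine attention to the scenario $r=0$. The *width*
$$w_K(d)=-\ell_K(-d)-\ell_K(d)$$
is a seminorm in $d$.

We say that $x\in K$ *survives in $K$ with tolerance* $\varepsilon\ge0$ if
$$dx\ \ge\ \lceil \ell_K(d)-\varepsilon\rceil_M\qquad\text{for all } d\in\mathbb Z^n. \tag{2}$$
The points that survive with tolerance 0 are those of $K(M,0)$. The notion is unaffected by a unimodular change of variables.

**Lemma 1.** *Suppose that $x$ survives in $K$ with tolerance $\varepsilon$, and that $d\in\mathbb Z^n$ satisfies $w_K(d)+2\varepsilon<M$. Then $dx$ is a multiple of $M$.*

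*Proof.* Applying (2) to $d$ and $-d$ gives
$$\lceil \ell_K(d)-\varepsilon\rceil_M\ \le\ dx\ \le\ -\lceil \ell_K(-d)-\varepsilon\rceil_M .$$
The outer terms are multiples of $M$ that differ by at most $w_K(d)+2\varepsilon<M$. They are therefore equal. $\square$

Write $x=(x^1,x^2)$, where $x^1$ consists of the first $k\ge1$ variables. We say that these variables form a *block of radius $\rho$* if, for every $\tau\in\mathbb R^k$, there is a $g\in\mathbb Z^k$ with $w_K(g-\tau,0)\le\rho$. Thus real coefficients on the block can be replaced by integers at a cost of at most $\rho$, as in Step 2 above.

**Lemma 2.** *Suppose that $x$ survives in $K$ with tolerance $\varepsilon$, that the first $k$ variables form a block of radius $\rho$, and that $2(\varepsilon+\rho)<M$. Then*

(a) *$x^1\in M\mathbb Z^k$;*

(b) *if $k<n$, then $x^2$ survives with tolerance $\varepsilon+\rho$ in the slice $\bar K=\{y^2\mid (x^1,y^2)\in K\}$.*

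*Proof.* (a) Let $g\in\mathbb Z^k$. Divide the segment from 0 to $g$ by points $0=\tau_0,\dots,\tau_N=g$ so finely that
$$w_K(\tau_i-\tau_{i-1},0)<M-2(\varepsilon+\rho)$$
for each $i$. Choose $g_i\in\mathbb Z^k$ with $w_K(g_i-\tau_i,0)\le\rho$, taking $g_0=0$ and $g_N=g$. Then $w_K(g_i-g_{i-1},0)<M-2\varepsilon$. By Lemma 1, each $(g_i-g_{i-1})x^1$ is a multiple of $M$, and hence so is their sum $gx^1$. Now take $g$ to be each unit vector in turn.

(b) Let $d\in\mathbb Z^{n-k}$ and $\delta<\ell_{\bar K}(d)$. The compact convex set
$$\{(y^1-x^1,\ dy^2)\mid y\in K\}\subseteq\mathbb R^{k+1}$$
is disjoint from the closed ray $\{0\}\times(-\infty,\delta]$. Take a linear form that strictly separates them and is larger on the compact set. Its last coefficient is nonnegative, because the form is bounded above on the ray. That coefficient is not zero, because the compact set contains $(0,dx^2)$. Scaling it to 1, we obtain $\tau\in\mathbb R^k$ with
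$$\tau(y^1-x^1)+dy^2\ge\delta\qquad\text{for all }y\in K. \tag{3}$$

Choose $g\in\mathbb Z^k$ with $w_K(g-\tau,0)\le\rho$. Since $x\in K$, we have $|(g-\tau)(y^1-x^1)|\le\rho$ for all $y\in K$. So (3) implies
$$\ell_K(g,d)\ \ge\ gx^1+\delta-\rho .$$
We apply (2) to $(g,d)$. By (a), the term $gx^1$ can be taken outside the rounding and cancelled, which leaves
$$dx^2\ \ge\ \lceil\delta-\rho-\varepsilon\rceil_M .$$
Since upward rounding is continuous from the left, we may let $\delta$ increase to $\ell_{\bar K}(d)$. $\square$

## 5. A Universal Modulus

To apply Lemma 2 repeatedly, we need blocks of small radius. For a convex body $C$ and a full-rank lattice $L$ in a Euclidean space $E$, the *covering radius* $\mu(C,L)$ is the least $t\ge0$ for which $tC+L=E$. Let
$$\kappa_n=1+\sum_{j=1}^n (j!)^{-1/j}=e\ln n+O(1).$$
We quote the following from Wang and Xue [19, Theorem 1.1, and Theorem 1.2 with the inequalities that follow it].

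**Theorem 1 (Flatness).**

(a) *If a convex body $C\subseteq\mathbb R^n$ has no integer point, then $w_C(d)<2n$ for some nonzero $d\in\mathbb Z^n$.*

(b) *If $1\le\dim E\le n$, there is an orthogonal projection $p$ of $E$, of some rank $j\ge1$ and with kernel spanned by vectors of $L$, such that*
$$\mu(C,L)\ \le\ \kappa_n\left(\frac{\det pL}{\operatorname{vol}_j pC}\right)^{1/j}.$$

We also use two inequalities for convex bodies in $\mathbb R^j$. The first is $\operatorname{vol}(C-C)\le4^j\operatorname{vol}C$, due to Rogers and Shephard [17]. The second, due to Kuperberg [14], is $\operatorname{vol}D\cdot\operatorname{vol}D^\circ\ge\pi^j/j!$ when $D=-D$ and $D^\circ$ is the polar of $D$.

**Lemma 3.** *Let $K\subseteq\mathbb R^n$ be a nonempty compact convex set with no integer point. Each of the following can be arranged by a unimodular change of variables.*

(a) *The first variable forms a block of radius less than $n$.*

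(b) *For some $k\ge1$, the first $k$ variables form a block of radius $4\kappa_n^2k/\pi$.*

*Proof.* Adding a sufficiently small ball to $K$ introduces no integer point and only increases widths. So we may suppose that $K$ is a convex body.

(a) Take $d$ from Theorem 1(a). We may suppose that its entries have no common factor, and make $dx$ the first variable. Rounding a coefficient to the nearest integer then costs at most $w_K(d)/2<n$.

(b) Let $B=\{d\mid w_K(d)\le1\}$, which is the polar of $K-K$. For a rational subspace $F$ of dimension $j\ge1$, define
$$\sigma(F)=\left(\frac{\det(F\cap\mathbb Z^n)}{j!\,\operatorname{vol}_j(B\cap F)}\right)^{1/j}.$$

We first find a subspace for which $\sigma$ is small. Since $K$ has no integer point, $\mu(K,\mathbb Z^n)\ge1$. Theorem 1(b) therefore gives a projection $p$ onto a rational subspace $F$ of dimension $j$ with
$$\operatorname{vol}_j pK\le\kappa_n^j\det p\mathbb Z^n .$$
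Within $F$, the lattice $F\cap\mathbb Z^n$ is dual to $p\mathbb Z^n$, and $B\cap F$ is the polar of $pK-pK$. The two volume inequalities give
$$j!\operatorname{vol}_j(B\cap F)\ \ge\ \frac{(\pi/4)^j}{\operatorname{vol}_j pK}\ \ge\ \Bigl(\frac{\pi}{4\kappa_n}\Bigr)^j\det(F\cap\mathbb Z^n).$$
Thus $\sigma(F)\le4\kappa_n/\pi$.

Now let $W$ minimise $\sigma$ over all nonzero rational subspaces. The minimum exists because the sections of $B$ have bounded volume, and only finitely many of the lattices $F\cap\mathbb Z^n$ have determinant below a given bound. Put
$$k=\dim W,\qquad s=\sigma(W)\le4\kappa_n/\pi,\qquad L=W\cap\mathbb Z^n,\qquad C=B\cap W .$$

We next bound $\mu(C,L)$. Let $q$ be an orthogonal projection of $W$ of rank $j\ge1$ whose kernel $W'$ is rational. Then
$$\det L=\det(W'\cap\mathbb Z^n)\,\det qL,\qquad \operatorname{vol}_kC\le\operatorname{vol}_{k-j}(B\cap W')\,\operatorname{vol}_j qC .$$
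The inequality holds because the central section of a symmetric convex body is the largest among parallel sections. When $W'=\{0\}$, its determinant and volume are taken to be 1. Otherwise $\sigma(W')\ge s$. In either case
$$\frac{\det qL}{\operatorname{vol}_j qC}\ \le\ \frac{k!\,s^k}{(k-j)!\,s^{k-j}}\ \le\ (ks)^j .$$
A second application of Theorem 1(b) yields
$$\mu(C,L)\le\kappa_nks\le4\kappa_n^2k/\pi .$$

So every vector of $W$ lies within $4\kappa_n^2k/\pi$ of $L$ in the norm $w_K$. Since $L=W\cap\mathbb Z^n$, a basis of $L$ extends to a basis of $\mathbb Z^n$. Taking the vectors of this basis as the rows of a unimodular matrix gives the required change of variables. $\square$

We can now prove the main result.

**Theorem 2.** *Let $M$ be an integer with*
$$M\ \ge\ \min\{\,n(n+1),\ 3\kappa_n^2\,n\,\}. \tag{4}$$
*Let $K\subseteq\mathbb R^n$ be a polyhedron or a compact convex set, with no integer point. Then $K(M,r)=\emptyset$ for every $r\in\mathbb Z^n$. In particular, $M$ is universal in dimension $n$.*

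*Proof.* We may suppose that $r=0$ and $K\neq\emptyset$. Consider first a compact set $K$, and suppose that $x\in K(M,0)$. Then $x$ survives with tolerance 0.

We find a block by Lemma 3 and eliminate it by Lemma 2. The variables of the block take integer values at $x$, so the resulting slice is again a nonempty compact convex set with no integer point. We repeat the operation on the slice. At each stage the tolerance is the sum of the radii used so far.

If $M\ge n(n+1)$, we use Lemma 3(a) at every stage. The radii then sum to less than
$$n+(n-1)+\dots+1\le M/2 .$$
If $M\ge3\kappa_n^2n$, we use Lemma 3(b). The sizes of the blocks sum to at most $n$, and $\kappa_n$ increases with $n$. So the radii sum to at most
$$4\kappa_n^2n/\pi<M/2 .$$
In either case the condition $2(\varepsilon+\rho)<M$ holds at every stage, and the process continues until no variable remains. By Lemma 2(a), $x$ is then an integer point of $K$, which is a contradiction.

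Now let $K$ be a polyhedron. Its recession cone spans a rational subspace, which after a unimodular change of variables is $\{x\mid x_1=\dots=x_h=0\}$. The projection $K_0$ of $K$ onto the first $h$ variables is compact. Each nonempty fibre of this projection contains a translate of a cone that is full-dimensional in the remaining variables. Such a cone contains an integer point however it is translated. Hence $h\ge1$ and $K_0$ has no integer point.

The right-hand side of (4) increases with $n$, so $K_0(M,0)=\emptyset$ by the compact case. Every cut for $K_0$ is a cut for $K$, and so $K(M,0)=\emptyset$. $\square$

The second term in (4) is $O(n\log^2n)$. The proof works for any nondecreasing $\kappa_n$ for which Theorem 1(b) holds. The earlier bound $\kappa_n=O(\log^3 n)$ of [16] thus already gives a universal modulus $O(n\log^6n)$.

**Corollary 1.** *Let $M$ satisfy (4). If a polyhedron or compact convex set in $\mathbb R^n$ has nonempty Chvátal closure, then it contains a point of $\frac1M\mathbb Z^n$.*

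*Proof.* If $K(1,0)$ is nonempty, so is $(MK)(M,0)$. By Theorem 2, $MK$ contains an integer point. $\square$

The substitution $x=r+My$ shows that Corollary 1 in turn implies Theorem 2. The theorem also applies to the generalised IPs of [20], since each of their scenarios becomes an ordinary IP when expressed in a basis of its sublattice.

## 6. Projection without Nested Rounding

We now project all $n$ integer variables out of $Ax\ge b$, where $A$ is an integral $m\times n$ matrix and $b$ is regarded as variable. Let $M$ be universal in dimension $n$. The procedure is as follows.

1. Let $H$ consist of the unit vectors of $\mathbb R^m$, together with all $\lambda\in[0,1]^m$ for which $\lambda A$ is integral and the rows of $A$ in the support of $\lambda$ are linearly independent. This set is finite, since $\lambda$ is determined by its support and the bounded integer vector $\lambda A$.
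2. Let $Y$ consist of 0 and one vector from each extreme ray of the cone $\{y\in\mathbb R^H_{\ge0}\mid\sum_\lambda y_\lambda\,\lambda A=0\}$. Each $y\in Y$ has at most $n+1$ nonzero entries.
3. Define
$$G(b)=\max_{y\in Y}\ \sum_{\lambda\in H}y_\lambda\,\lceil\lambda b\rceil_M .$$

The function $G$ is a Gomory function with nonnegative coefficients and no nested rounding. The number of its terms depends on $A$, but the scenarios in the next theorem do not.

**Theorem 3.** *For every $b\in\mathbb R^m$,*

(a) *$Ax\ge b$ has an integer solution*

*if and only if*

(b) *$G(b-Ar)\le0$ for some $r\in\{0,\dots,M-1\}^n$.*

*Proof.* For a given $r$, put $b'=b-Ar$ and consider the system
$$\lambda Ax'\ \ge\ \lceil\lambda b'\rceil_M,\qquad\lambda\in H. \tag{5}$$
By the Farkas lemma, (5) has a real solution if and only if $G(b')\le0$.

(a) $\Rightarrow$ (b). Let $x$ be an integer solution, and take $r\equiv x\pmod M$. Then $x'=x-r$ lies in $M\mathbb Z^n$ and satisfies $Ax'\ge b'$. It therefore satisfies (5).

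(a) $\Leftarrow$ (b). Let $x'$ solve (5), and let $Q=\{x\mid Ax\ge b'\}$. The unit vectors in $H$ show that $x'\in Q$.

Suppose that $d$ is integral and $\ell_Q(d)$ is finite. By linear programming duality there is a $\lambda\ge0$, supported on linearly independent rows, with $\lambda A=d$ and $\lambda b'=\ell_Q(d)$. Its fractional part $\lambda^0$ belongs to $H$. Combining inequalities of (5), we obtain
$$dx'\ \ge\ \lceil\lambda^0b'\rceil_M+\sum_{i=1}^m\lfloor\lambda_i\rfloor\,\lceil b'_i\rceil_M .$$
The right-hand side is a multiple of $M$ and is at least $\lambda b'$. So $dx'\ge\lceil\ell_Q(d)\rceil_M$.

Thus $x'\in Q(M,0)$. Since $M$ is universal, $Q$ contains an integer point, and adding $r$ to it gives (a). $\square$

The feasible right-hand sides are therefore the union of the $M^n$ translates $Ar+\{b\mid G(b)\le0\}$. We can treat an objective function by making it one of the constraints, as is done in [20].

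**Corollary 2.** *Let $M$ be universal in dimension $n$, and let $c$ be integral. Suppose that $\min\{cx\mid Ax\ge b,\ x\in\mathbb Z^n\}$ has finite optimal value $z^*$. In each of the $M^n$ scenarios, some $n+1$ or fewer cuts (1) for the system*
$$Ax\ge b,\qquad -cx\ge1-z^*$$
*have a nonnegative combination of the form $0\ge\gamma$ with $\gamma>0$.*

*Proof.* The system has no integer solution. By Theorem 3 applied to it, each scenario has a $y\in Y$ whose term in $G$ is positive. This $y$ supplies the multipliers for the inequalities (5), which are cuts for that scenario when $x'=x-r$. $\square$

The objective cannot be left out of the system. Consider minimising $x_2$ subject to $x_2\ge t\,|2x_1-1|$, where $t$ is a positive integer. The integer optimum is $t$. If $d\ne0$ is integral and $dx$ is bounded below on this polyhedron, then $d_2\ge1$ and the minimum occurs at $(\frac12,0)$. The point $(\frac12,M)$ thus has slack at least $M$ in every such valid inequality, and it satisfies every cut in every scenario. The resulting bound is at most $M$, however large $t$ may be. So no modulus that depends only on $n$ yields the integer hull in one round.

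## 7. Lower Bounds

The loss incurred in Lemma 2 is unavoidable. An $n$-variable version of the example in Section 3 shows that it can grow linearly with $n$.

**Theorem 4.** *A modulus that is universal in dimension $n$ is at least $(n+1)/4$.*

*Proof.* Let $M<(n+1)/4$, and choose a rational $\eta>0$ with $(1-2\eta)(n+1)/4\ge M$. Let $P$ be the parallelepiped
$$|x_i|\le1-\eta\quad(1\le i<n),\qquad \eta\ \le\ x_n-\sum_{i=1}^{n-1}\frac in\,x_i\ \le\ 1-\eta .$$
An integer point of $P$ would have $x_1=\dots=x_{n-1}=0$ and $0<x_n<1$, so there is none. We show that the centre $x^0=(0,\dots,0,\frac12)$ lies in $P(M,0)$.

Let $d\in\mathbb Z^n$. If $d_n=0$, then $dx^0=0$ is a multiple of $M$, and $x^0$ satisfies the cut. Otherwise, writing $\langle a\rangle$ for the distance from $a$ to the nearest integer, we have
$$\begin{aligned}dx^0-\ell_P(d)&=(1-\eta)\sum_{i=1}^{n-1}\Bigl|d_i+\frac{i\,d_n}{n}\Bigr|+\Bigl(\frac12-\eta\Bigr)|d_n|\\
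&\ge(1-2\eta)\left(\sum_{i=1}^{n-1}\Bigl\langle\frac{i\,d_n}{n}\Bigr\rangle+\frac{|d_n|}2\right).\end{aligned}$$

Let $\gamma=\gcd(d_n,n)$ and $\nu=n/\gamma$. As $i$ runs from 0 to $n-1$, the number $i\,d_n/n$ takes each value $0,1/\nu,\dots,(\nu-1)/\nu$ modulo 1 exactly $\gamma$ times. The last sum is therefore
$$\frac{\gamma\lfloor\nu^2/4\rfloor}{\nu}\ \ge\ \frac{n-\gamma}4 .$$
Since $|d_n|\ge\gamma\ge1$, it follows that $dx^0-\ell_P(d)\ge(1-2\eta)(n+1)/4\ge M$. Rounding raises a right-hand side by less than $M$, so $x^0$ satisfies the cut. $\square$

One might hope to use fewer scenarios by replacing $M\mathbb Z^n$ with a full-rank sublattice $\Lambda\subseteq\mathbb Z^n$ suited to the instance. The cuts for a coset $r+\Lambda$ are
$$dx\ \ge\ dr+\lceil\ell_P(d)-dr\rceil,\qquad d\in\Lambda^*, \tag{6}$$
where $\Lambda^*$ is the dual lattice. Theorem 2 shows that index $n^{(1+o(1))n}$ is always enough. At most a constant factor can be saved in the exponent.

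**Theorem 5.** *For all sufficiently large $n$, there is a rational polytope $P\subseteq\mathbb R^n$ with no integer point and with the following property. If $\Lambda$ is a full-rank sublattice of $\mathbb Z^n$, and for each of its cosets the cuts (6) remove all of $P$, then $\Lambda$ has index at least $n^{n/100}$.*

*Proof.* By the theorem of Conway and Thompson [15, Chapter II, Theorem 9.5], for large $n$ there is a lattice $L=L^*$ in $\mathbb R^n$ whose shortest nonzero vector $v$ has length $s$ with $s^2\ge n/18$. We work with $L$ in place of $\mathbb Z^n$, which amounts to a linear change of variables.

Let $x^0=v/2$. For $z\in L$, the vector $2z-v$ is a nonzero vector of $L$, so $\|z-x^0\|\ge s/2$. Put $R=s/5$. Choose a polytope $P$, rational in a basis of $L$, that contains the ball of radius $2R$ about $x^0$ and lies in the open ball of radius $s/2$ about $x^0$. Then $P\cap L=\emptyset$.

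Let $\Lambda\subseteq L$ be a sublattice as in the statement. Let $W$ be spanned by the vectors of $\Lambda^*$ of length less than $1/R$. Write $k=\dim W$, and let $p$ be the orthogonal projection onto $W$. We claim that
$$\|p(r-x^0)\|>R\qquad\text{for all } r\in L. \tag{7}$$

Suppose that (7) fails for some $r$, and let $x=x^0+p(r-x^0)$. Then $P$ contains the ball of radius $R$ about $x$. If $\|d\|\ge1/R$, it follows that $dx-\ell_P(d)\ge1$, and $x$ satisfies (6). If $d\in\Lambda^*$ is shorter, then $d\in W$. So $dx=dr$ and $\ell_P(d)-dr\le0$, and again $x$ satisfies (6). This contradicts the choice of $\Lambda$ and proves (7).

By (7), $k\ge1$ and the Euclidean covering radius of $pL$ exceeds $R$. The dual of $pL$ in $W$ is $L\cap W$, whose nonzero vectors have length at least $s$. Banaszczyk's transference theorem [3] states that, in dimension $k$, the covering radius of a lattice times the length of a shortest dual vector is at most $k/2$. Hence
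$$k\ >\ 2Rs\ \ge\ n/45 .$$

Minkowski's theorem gives $\det(L\cap W)\ge(s/\sqrt k)^k$. Since $\Lambda^*\cap W$ contains $k$ independent vectors shorter than $1/R$, Hadamard's inequality gives $\det(\Lambda^*\cap W)\le R^{-k}$. Therefore
$$[L:\Lambda]=[\Lambda^*:L]\ \ge\ \frac{\det(L\cap W)}{\det(\Lambda^*\cap W)}\ \ge\ \Bigl(\frac{Rs}{\sqrt k}\Bigr)^k\ \ge\ \Bigl(\frac{\sqrt n}{90}\Bigr)^{k}.$$
For large $n$ this is at least $n^{n/100}$. $\square$

Theorem 5 concerns the cosets of one sublattice. It makes no claim about coverings of $\mathbb Z^n$ by cosets of several different sublattices.

The same polytope shows that a bounded number of further rounds would not reduce the order of the modulus. When $\Lambda=ML$, every nonzero $d\in\Lambda^*$ has length at least $s/M$. One round then reduces the radius of an inscribed ball by at most $M/s$. So $t$ rounds can remove $x^0$ only if $tM>2Rs\ge n/45$.

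## 8. Conclusion

We asked whether the congruences used in integer projection can be chosen independently of the data. For proving infeasibility they can, and the nesting of roundings disappears at the same time. In dimension $n$, the least modulus for which one round of cuts refutes every scenario lies between $(n+1)/4$ and $O(n\log^2n)$. Such a modulus describes the projection of any IP by $M^n$ translates of one system of unnested Chvátal inequalities. It also certifies optimal values once the objective bound is treated as a constraint. We have not closed the logarithmic gap, which comes from the two applications of subspace flatness in Lemma 3. Whether a modulus linear in $n$ is universal remains open.

## References

[1] Ambro, F., On toric Fano fibrations, arXiv:2212.13862.

[2] Ambro, F., Mld versus lct near zero, arXiv:2506.18507 (2025).

[3] Banaszczyk, W., New bounds in some transference theorems in the geometry of numbers, *Mathematische Annalen* **296** (1993) 625–635.

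[4] Basu, A., K. Martin, C. T. Ryan, and G. Wang, Mixed-integer linear representability, disjunctions, and Chvátal functions: modeling implications, arXiv:1711.07028 (2017).

[5] Blair, C. E., and R. G. Jeroslow, The value function of an integer program, *Mathematical Programming* **23** (1982) 237–273.

[6] Chvátal, V., Edmonds polytopes and a hierarchy of combinatorial problems, *Discrete Mathematics* **4** (1973) 305–337.

[7] Chvátal, V., W. Cook, and M. Hartmann, On cutting-plane proofs in combinatorial optimization, *Linear Algebra and Its Applications* **114/115** (1989) 455–499.

[8] Cook, W., C. R. Coullard, and G. Turán, On the complexity of cutting-plane proofs, *Discrete Applied Mathematics* **18** (1987) 25–38.

[9] Dadush, D., and S. Tiwari, On the complexity of branching proofs, arXiv:2006.04124 (2020).

[10] Del Pia, A., 0/1 integer programming over polytopes of Chvátal rank one is as hard as lattice problems, arXiv:2610.10911 (2026).

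[11] Eisenbrand, F., and T. Rothvoss, A parameterized linear formulation of the integer hull, arXiv:2501.02347 (2025).

[12] Eisenbrand, F., and G. Shmonin, Parametric integer programming in fixed dimension, *Mathematics of Operations Research* **33** (2008) 839–850.

[13] Kannan, R., and L. Lovász, Covering minima and lattice-point-free convex bodies, *Annals of Mathematics* **128** (1988) 577–602.

[14] Kuperberg, G., From the Mahler conjecture to Gauss linking integrals, *Geometric and Functional Analysis* **18** (2008) 870–892.

[15] Milnor, J., and D. Husemoller, *Symmetric Bilinear Forms*, Springer, Berlin (1973).

[16] Reis, V., and T. Rothvoss, The subspace flatness conjecture and faster integer programming, *Proceedings of FOCS* (2023) 974–988; arXiv:2303.14605.

[17] Rogers, C. A., and G. C. Shephard, The difference body of a convex body, *Archiv der Mathematik* **8** (1957) 220–233.

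[18] Schrijver, A., On cutting planes, *Annals of Discrete Mathematics* **9** (1980) 291–296.

[19] Wang, J., and F. Xue, The flatness and subspace flatness conjectures, arXiv:2612.28987 (2026).

[20] Williams, H. P., and J. N. Hooker, Integer programming as projection, *Discrete Optimization* **22** (2016) 291–311.
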